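# Between Single-Sample and Asymptotic Minimax Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of distributions is called $n$-sample minimax robust if, for $n$ i.i.d. observations, it is least favorable for its own likelihood ratio test at every threshold. For convex uncertainty classes and a positive, finite likelihood ratio, these sample sizes are shown to form a half-line $\{N,N+1,\dots\}$, possibly empty. Every $N$ occurs on a four-letter alphabet.

Further results are obtained when the likelihood ratio takes finitely many values, each with positive probability. A finite $N$ then requires the pair to minimize the $\alpha$-divergence of every real order. Conversely, if it does so with a first-order margin $\eta>0$, then $N\le C\eta^{-2}$, where $C$ depends only on the probabilities and the separation of the two extreme values. The exponent $2$ cannot be improved. A positive margin on the orders in $[0,1]$ alone is equivalent to exact minimax robustness, for all large $n$, on a neighborhood of the Bayesian and Neyman–Pearson thresholds. It is also equivalent to the existence of one auxiliary observation that makes the test exactly minimax at all thresholds and all sample sizes.

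## I. Introduction

A likelihood ratio test is optimal when each hypothesis specifies the distribution of the data. If the distribution under $\mathcal H_j$ is only known to lie in a class $\mathscr G_j$, one looks for least favorable distributions (LFDs) and applies their likelihood ratio test. If one pair is least favorable for a single observation at all thresholds, it remains so for any number of observations [1], [2]. Many classes have no such pair. For these, Gül [3] proposed the asymptotic design

$$\min_{u\in(0,1)}\ \max_{(G_0,G_1)\in\mathscr G_0\times\mathscr G_1}D_u(G_0,G_1),\qquad D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu .$$

In [3] the resulting test is exactly minimax if a single-sample minimax robust test exists. Otherwise the guarantee concerns error exponents. This paper studies how far the exact guarantee extends beyond the single-sample case.

### A. Related work

The standard criteria for least favorability at a fixed sample size are conditions on one observation; see the survey [4]. The same is true of the recent links between asymptotic and finite-sample designs in [5] and [6, Sec. VI]. In the negative direction, Gül [7] constructed convex classes in which one pair maximizes $D_u$ for all $u\in(0,1)$ without being single-sample least favorable.

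For two *fixed* distributions, Aubrun and Nechita [8] showed that strict inequalities between moment generating functions, with conditions at the ends of the supports, give stochastic dominance of high convolution powers. They also observed that such dominance need not be monotone in the power. Mu, Pomatto, Strack and Tamuz [9] obtained the analogous criterion for Blackwell dominance. These theorems give no common sample size for a convex class, because its members come arbitrarily close to the LFD. Lemma IV.2 below is a quantitative form of their large deviation argument. Nearby members are handled by Lemma IV.1, which rests on a form of the Gibbs conditioning principle [10], [11].

Two further ideas are borrowed. Creating stochastic dominance by adding widely spread noise comes from [12], [13]. The quadratic polynomial in Theorem V.1 is the classical example for Pólya's positivity theorem [14].

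### B. Motivation

1. A detector operates at a given sample size, usually larger than one. Failure of the single-sample criterion does not say whether an exactly minimax robust test exists at that size.
2. By [7], optimality for all orders in $(0,1)$ does not imply single-sample robustness. This leaves open which exact property these orders express.

### C. Summary of the paper and its contributions

The classes are convex and the likelihood ratio function (LRF) is positive and finite throughout. In items 2–4 it takes finitely many values, each with positive probability.

1. Robustness for $n$ samples implies robustness for $n+1$ samples (Theorem III.1). The first such sample size $N$ can be any positive integer (Theorem V.1). Whenever $N$ is finite, the asymptotic design returns the robust LRF (Proposition III.2).
2. A margin $\eta>0$ over all real orders gives $N\le C\eta^{-2}$, with $C$ independent of the number of values of the LRF (Theorem IV.3). Four-letter examples attain this order (Theorem V.2). For polytopes that are nondegenerate at the extreme values, an exact criterion for $N<\infty$ follows (Corollary IV.4).
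3. For any closed interval of orders in $[0,1]$, a positive margin is necessary and sufficient for eventual exact robustness near the corresponding thresholds (Theorem IV.5).
4. A positive margin on $[0,1]$ is necessary and sufficient for all-sample robustness with one auxiliary observation (Theorem IV.6).

### D. Outline of the paper

Section II gives the definitions, and Section III treats general convex classes. Section IV passes from asymptotic to exact robustness. Section V contains examples and lower bounds, and Section VI concludes. Two lemmas are proved in the appendices.

### E. Notations

Hats mark LFDs, and lower case letters denote densities. Convolution is denoted by $*$, and $Q\preceq P$ means that $Q(t,\infty)\le P(t,\infty)$ for all $t$. This order is preserved by convolution. The maximum norm is $\|\cdot\|$, and $\bar u=\min\{1,|u|\}$. The $\alpha$-divergence of order $u$ is $\mathcal D_u=(1-D_u)/(u(1-u))$. At $u=0,1$ it is defined as the limit from inside $(0,1)$, which is a KL-divergence.

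## II. Fundamentals of Finite-Sample Minimax Robustness

Let $Y_1,\dots,Y_n$ be i.i.d. on $\Omega$, with distribution in the convex class $\mathscr G_j$ under $\mathcal H_j$. A *pair* is an element $(\hat G_0,\hat G_1)$ of $\mathscr G_0\times\mathscr G_1$ together with an LRF $\hat l:\Omega\to(0,\infty)$ such that $d\hat G_1=\hat l\,d\hat G_0$. Put $X_k=\log\hat l(Y_k)$ and $S_n=X_1+\dots+X_n$.

**Definition II.1.** The pair is *least favorable at* $(n,t)$ if

$$G_0^n[S_n>t]\le\hat G_0^n[S_n>t],\qquad G_1^n[S_n<t]\le\hat G_1^n[S_n<t]\tag{1}$$

for all $(G_0,G_1)\in\mathscr G_0\times\mathscr G_1$. It is *$n$-sample minimax robust* if (1) holds for all $t$.

If (1) holds on an open set of thresholds, it also holds there for the events $S_n\ge t$ and $S_n\le t$. At these thresholds the likelihood ratio test is then exactly minimax, both for the prior odds $e^t$ and in the Neyman–Pearson sense.

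The two inequalities have a common form. On *side 0*, let $P$ and $\mathscr Q$ be the laws of $X_1$ under $\hat G_0$ and $\mathscr G_0$. On *side 1*, let them be the laws of $-X_1$ under $\hat G_1$ and $\mathscr G_1$, and change the signs of $X_k$, $S_n$ and $t$. On either side, (1) reads

$$Q^{*n}(t,\infty)\le P^{*n}(t,\infty)\qquad\text{for all }Q\in\mathscr Q.\tag{2}$$

Write $M_R(u)=\int e^{ux}dR(x)$, $M=M_P$ and $\Lambda=\log M$. Then $D_u(\hat G_0,\hat G_1)$ equals $M(u)$ on side 0 and $M(1-u)$ on side 1. Accordingly, a set of orders $I$ is replaced by $1-I$ on side 1. For $Q\in\mathscr Q$ define

$$\phi(x)=P(x,\infty)-Q(x,\infty),\qquad f_n=\phi*P^{*(n-1)} .$$

**Lemma II.1.** If (2) holds at $(n,t)$, then $f_n(t)\ge0$ for every $Q\in\mathscr Q$.

*Proof.* By convexity of $\mathscr Q$, the polynomial $s\mapsto((1-s)P+sQ)^{*n}(t,\infty)$ attains its maximum over $[0,1]$ at $0$. Its derivative there is $-nf_n(t)$. ∎

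## III. The Robustness Index

**Theorem III.1.** For convex classes, an $n$-sample minimax robust pair is $(n+1)$-sample minimax robust.

*Proof.* Lemma II.1 at all thresholds gives

$$P^{*(n-1)}*Q\preceq P^{*n}.\tag{3}$$

Hence $Q^{*(n+1)}=Q^{*n}*Q\preceq P^{*n}*Q\preceq P^{*(n+1)}$. ∎

**Definition III.1.** The *index* $N\in\{1,2,\dots,\infty\}$ of a pair is the smallest $n$ for which it is $n$-sample minimax robust.

The classical theory concerns $N=1$. The asymptotic design recovers the LRF for every finite index.

**Proposition III.2.** If $N<\infty$, the pair minimizes $\mathcal D_u$ over $\mathscr G_0\times\mathscr G_1$ for every real $u$ with $D_u(\hat G_0,\hat G_1)<\infty$. For $u\in(0,1)$, every maximizer of $D_u$ satisfies $g_1=\hat l g_0$ almost everywhere.

*Proof.* From $Q^{*N}\preceq P^{*N}$ it follows that $M_Q\le M$ on $(0,\infty)$ and $M_Q\ge M$ on $(-\infty,0)$. For $u\in(0,1)$,

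$$g_1^ug_0^{1-u}\le(1-u)\hat l^{\,u}g_0+u\,\hat l^{\,u-1}g_1,$$

with equality only where $g_1=\hat lg_0$. Integration proves both claims for these $u$, and the orders $0$ and $1$ follow by limits.

For $u\notin[0,1]$ the displayed inequality is reversed. After integration, the moment with the negative coefficient is at most $D_u(\hat G_0,\hat G_1)$, and the other moment is at least this number. Thus $D_u(G_0,G_1)\ge D_u(\hat G_0,\hat G_1)$. ∎

*Remark III.1.* Observations that are not i.i.d. are raised as a question in [3]. Suppose that $N<\infty$ and that each class is the convex hull of at most $K$ distributions. Then for $n>K(N-1)$, (1) also holds for independent observations with different distributions in the class. By multilinearity these can be taken to be vertices. Some vertex occurs $N$ times, and these copies can be replaced by $P$. The others are then replaced one at a time using (3).

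In contrast, if each conditional distribution given the past may be any member of the class, robustness at all thresholds forces $N=1$. Otherwise some $\phi$ is negative on an interval $J$. Draw $n-1$ observations from $P$, and choose $t$ so that the event $t-S_{n-1}\in J$ has positive probability. Drawing the last observation from $Q$ on this event, and from $P$ elsewhere, increases the tail probability.

## IV. From Asymptotic to Exact Minimax Robustness

The following is assumed from now on.

**(F)** The LRF takes finitely many values, at least two, each with positive $\hat G_0$-probability.

On a given side, let $\mathcal X$ be the support of $P$, with smallest point $a$ and largest point $b$. Let $p>0$ bound from below the probabilities of the two extreme values under both LFDs. Let $\gamma>0$ bound from below the distance from each of $a,b$ to the rest of $\mathcal X$. Then $\mathcal X\subset[-B,B]$ with $B=\log(1/p)\ge\log2$, and $0<\Lambda''\le B^2$.

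### A. The margin

Write $Q=(1-w)P$, so that $\mathbb E_Pw=0$. Let $\mathbb E_u$ denote expectation under the tilted law $e^{ux}P/M(u)$. Put

$$\Phi(u)=\int e^{ux}\phi(x)\,dx,\qquad \kappa_u(w)=\max\{1,|u|\}\,\frac{\Phi(u)}{M(u)} .$$

Both are linear in $w$. Integration by parts gives $M(u)-M_Q(u)=u\Phi(u)$, and therefore

$$1-\frac{M_Q(u)}{M(u)}=\mathbb E_uw=\operatorname{sgn}(u)\,\bar u\,\kappa_u(w).\tag{4}$$

On a finite alphabet with positive LFDs, $\Phi$ is the derivative of the $\alpha$-divergence of the corresponding order as the LFD moves towards the given member of its class. Thus $\kappa_u\ge0$ is the first-order optimality condition of the asymptotic design.

**Definition IV.1.** The *margin* $\eta(I)$ on a set of orders $I$ is the smaller of $1$ and the infimum of $\kappa_u(w)/\|w\|$. The infimum runs over both sides, all $Q\in\mathscr Q\setminus\{P\}$, and all $u$ in $I$ (in $1-I$ on side 1).

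On each side, let $\mathcal W$ be the closure of the set of directions $w/\|w\|$. It is compact by (F). For $w\in\mathcal W$, the entire function $\Phi$ is not identically zero.

In the next two lemmas, $C$ depends only on $p$ and $\gamma$.

**Lemma IV.1.** Let $Q=(1-w)P$ with $\|w\|\le1/2$, and let $x\in(a,b)$ and $0<\eta\le1$. Suppose that $\kappa_u(w)\ge\eta\|w\|$ whenever $|\Lambda'(u)-x|\le2B\|w\|$. Then $Q^n[S_n>nx]\le P^n[S_n>nx]$ for $n\ge C\eta^{-2}$.

**Lemma IV.2.** Let $R,R'$ be laws on $\mathcal X$ with $R(b)\ge p$, and let $0<\delta\le1$. Suppose that $M_{R'}(u)\le e^{-\delta\bar u}M_R(u)$ for all $u\ge0$. If $n\ge C\delta^{-2}$ and $t\ge n(\mathbb E_RX+\mathbb E_{R'}X)/2$, then $R'^n[A]\le R^n[A]$ for $A=\{S_n>t\}$ and for $A=\{S_n\ge t\}$.

The proofs are given in Appendices B and C.

### B. All thresholds

**Theorem IV.3.** Assume (F). If $\eta=\eta(\mathbb R)>0$, then

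$$N\le C(p,\gamma)\,\eta^{-2}.$$

*Proof.* Fix a side and $Q=(1-w)P\in\mathscr Q$. By right continuity it suffices to consider $t\in(na,nb)$. If $\|w\|\le1/2$, Lemma IV.1 applies.

Otherwise put $\delta=\eta/4$. By (4), $M_Q(u)\le e^{-\delta\bar u}M(u)$ for $u\ge0$, and $M(u)\le e^{-\delta\bar u}M_Q(u)$ for $u\le0$. Letting $u\to-\infty$ gives $Q(a)\ge P(a)\ge p$.

If $t/n$ is at least the midpoint of the two means, apply Lemma IV.2 with $(R,R')=(P,Q)$. For smaller $t$, apply it to the reflections of $(Q,P)$, which gives $P^n[S_n\le t]\le Q^n[S_n\le t]$. ∎

**Corollary IV.4.** Assume (F), and let each class be the convex hull of finitely many distributions. Suppose that every vertex with $w\ne0$ has $w(a)\neq0$ and $w(b)\ne0$. Then $N<\infty$ if and only if $\Phi>0$ on $\mathbb R$ for every such vertex.

*Proof.* For all complex $z$,

$$\int e^{zt}f_n(t)\,dt=\Phi(z)M(z)^{n-1}.\tag{5}$$

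If $N<\infty$, then $f_N\ge0$ by Lemma II.1, and $f_N$ is not almost everywhere zero because $\Phi\not\equiv0$. Hence $\Phi>0$ on $\mathbb R$.

Conversely, let $\Phi>0$. The limits of $\kappa_u(w)$ at $\pm\infty$ are $w(b)$ and $-w(a)$, which are nonzero. So $\inf_u\kappa_u(w)>0$ for each such vertex. Linearity and the triangle inequality give $\eta(\mathbb R)>0$. ∎

### C. Bayesian and Neyman–Pearson thresholds

Let $\tau(u)=\frac{d}{du}\log D_u(\hat G_0,\hat G_1)$. The Bayesian design uses the order $\hat u$ with $\tau(\hat u)=0$. The two Neyman–Pearson designs of [3] use the normalized thresholds $\tau(0)$ and $\tau(1)$.

**Theorem IV.5.** Assume (F), and let $I\subset[0,1]$ be a nonempty closed interval. The following are equivalent.

1. $\eta(I)>0$.
2. There is $\epsilon>0$ such that, for all large $n$, the pair is least favorable at every $(n,t)$ with $\operatorname{dist}(t/n,\tau(I))<\epsilon$.

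*Proof.* The sides are treated separately, and $I$ denotes the set of orders on the side considered.

*1 implies 2.* Put $\eta=\eta(I)/2$. By compactness of $\mathcal W$, choose $\epsilon_1>0$ such that every point within $2\epsilon_1$ of $\Lambda'(I)$ equals $\Lambda'(v)$ for some $v\in[-1,2]$ with $\kappa_v\ge\eta$ on $\mathcal W$. Set

$$\theta=\min\Big\{\frac12,\frac{\epsilon_1}{2B}\Big\},\qquad r=\min\Big\{1,\frac{\epsilon_1}{B^2},\frac{\eta\theta}{B^2}\Big\},\qquad \epsilon=\min\Big\{\epsilon_1,\frac{\eta\theta r}{10}\Big\}.$$

Let $|t/n-\Lambda'(u)|<\epsilon$ with $u\in I$. Lemma IV.1 covers all $Q$ with $\|w\|\le\theta$.

Let $\|w\|>\theta$ and put $E=\Lambda(u)-u\Lambda'(u)$. Chernoff's bound at the order $u+r$, together with (4), gives

$$\tfrac1n\log Q^n[S_n>t]\le E+\tfrac12B^2r^2+2\epsilon-\eta\theta r\le E-3\epsilon .$$

Choose $v\in[0,2]$ with $\Lambda'(v)=\Lambda'(u)+\epsilon$. By (9) in Appendix A and convexity of $\Lambda$, for large $n$,

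$$P^n[S_n>t]\ge cn^{-1/2}e^{n(\Lambda(v)-v\Lambda'(v))}\ge cn^{-1/2}e^{n(E-2\epsilon)}.$$

Hence (2) holds for large $n$, uniformly in $Q$ and $t$.

*2 implies 1.* Suppose that $\eta(I)\le0$. On some side there are $w\in\mathcal W$ and $u\in I$ with $\Phi(u)\le0$. By Lemma II.1 and passage to the limit in $w$, the associated $f_n$ is nonnegative on $|t-n\Lambda'(u)|<\epsilon n$ for all large $n$.

Hoeffding's inequality under the tilted law bounds the integral of $e^{ut}|f_n(t)|$ outside this window by $C'e^{-c'n}M(u)^{n-1}$, with $c'>0$ and $C'$ independent of $n$. Since $\int e^{ut}f_n\le0$ by (5), the positive part of $e^{ut}f_n$ has integral no larger than the negative part. Using (5) again,

$$|\Phi(u+is)|\,\Big|\frac{M(u+is)}{M(u)}\Big|^{n-1}\le2C'e^{-c'n}\qquad(s\in\mathbb R).$$

For small $|s|$ the ratio exceeds $e^{-c'/2}$ in modulus, so $\Phi(u+is)=0$. Thus $\Phi\equiv0$, a contradiction. ∎

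In particular, a positive margin at the single order $\hat u$ makes the Bayesian design exactly minimax for every fixed prior and all large $n$.

### D. One auxiliary observation

An *auxiliary observation* is independent of the $Y_k$ and has known, mutually absolutely continuous distributions under the two hypotheses. Its log-likelihood ratio is denoted by $V$.

**Theorem IV.6.** Under (F), the following are equivalent.

1. $\eta([0,1])>0$.
2. For some auxiliary observation, (1) holds with $V+S_n$ in place of $S_n$ for all $t$ and all $n\ge1$.
3. The same holds for all $t$ and some $n\geq1$.

*Proof.* *1 implies 2.* For $0<\delta\le1/2$ put $\Psi(v)=(\frac12+\delta)\sqrt{v^2+\delta^{-2}}$. Let the auxiliary observation have the densities

$$k_0(v)\propto e^{-v/2-\Psi(v)},\qquad k_1(v)=k_0(-v)=e^vk_0(v).$$

It is its own log-likelihood ratio. After the change of sign on side 1, it has density $k_0$ on both sides.

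Since $|\Psi'|\le\frac12+\delta$ and $0\le\Psi''\le\delta$, for each $t$ there is $u\in[0,1]$ such that

$$\big|\log k_0(t-x)-\log k_0(t)-ux\big|\le\delta(B+B^2)\qquad(|x|\le B).$$

The function $\phi$ vanishes outside $[-B,B]$, and $|\phi|\le\|w\|$. Also $\Phi(u)\ge e^{-B}\eta([0,1])\|w\|$. Therefore, with $C_B$ depending only on $B$,

$$(\phi*k_0)(t)\ge k_0(t)\,\|w\|\,\big(e^{-B}\eta([0,1])-C_B\delta\big).$$

This is nonnegative for small $\delta$. Thus $k_0*Q\preceq k_0*P$ for all $Q\in\mathscr Q$. Replacing the observations one at a time gives $k_0*Q^{*n}\preceq k_0*P^{*n}$.

*2 implies 3* trivially.

*3 implies 1.* On a given side, let $\nu$ be the law of $V+S_{n-1}$ under the LFD. Then $0<M_\nu\le1$ on $[0,1]$. As in Lemma II.1, $\phi*\nu\ge0$ for all $w\in\mathcal W$. The Laplace transform of this function on $[0,1]$ is $\Phi M_\nu$. If $\Phi(u)\le0$ for one $u\in[0,1]$, then $\phi*\nu=0$ almost everywhere, which forces $\Phi\equiv0$. Hence $\kappa>0$ on the compact set $[0,1]\times\mathcal W$. ∎

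*Remark IV.1.* These equivalences also give impossibility results. On a finite alphabet, let $\mathscr G_0$ be a KL ball of positive radius around a positive nominal distribution. Suppose that $\hat g_0>0$ and that $\hat l$ takes at least three values. The closed cone of feasible directions at $\hat G_0$ contains a hyperplane, so $\mathcal W$ contains two opposite directions. Hence $\eta(I)\le0$ for every nonempty $I$. It follows that $N=\infty$ and that no auxiliary observation restores robustness at all thresholds.

## V. Examples and Lower Bounds

In all examples $\mathscr G_1=\{\hat G_1\}$, the class $\mathscr G_0$ is a segment ending at $\hat G_0$, and $\Phi(u)\ge0$ for some $u\in(0,1)$. By strict concavity, $\hat G_0$ is the unique maximizer of $D_u(\cdot,\hat G_1)$. By Proposition III.2, no other pair has finite index. The lower bounds therefore apply to every choice of pair.

### A. Every index occurs

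Let $\Omega=\{0,1,2,3\}$. For $0\le\beta\le2$, $0\le\zeta\le1/4$ and $0<s_0\le1$, define

$$\hat g_0=\tfrac18(1,3,3,1),\qquad \hat g_1(y)\propto\hat g_0(y)\,e^{y+\zeta(-1)^y},$$

$$w=\big(-1,\ 1-\tfrac\beta3,\ -1+\tfrac\beta3,\ 1\big),\qquad \mathscr G_0=\{(1-sw)\hat g_0:0\le s\le s_0\}.\tag{6}$$

For the direction $w$, the function $\phi$ takes the values $\frac18(1,\beta-2,1)$ on the three gaps of $\mathcal X$. For $\zeta=0$ and $\rho=\tanh(u/2)$,

$$\mathbb E_uw=\rho\Big(\rho^2+\frac\beta4(1-\rho^2)\Big).\tag{7}$$

**Theorem V.1.** Every $N\in\{1,2,\dots,\infty\}$ is the index of a pair of the form (6) with $\zeta=0$.

*Proof.* Put $m=3(n-1)$. The values of $8^nf_n$ on the $3n$ gaps of the support of $S_n$ are the coefficients of

$$(1+z)^m\big(1-(2-\beta)z+z^2\big).$$

The first and last coefficients equal $1$. The others are

$$\binom mj\Big[\frac{(m+1)(m+2)}{(j+1)(m-j+1)}-4+\beta\Big],\qquad 0\le j\le m .$$

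The smallest bracket is $\beta-\beta_n$, where $\beta_n=2/(\lceil m/2\rceil+1)$. This sequence decreases strictly from $\beta_1=2$ to $0$.

For finite $N\ge2$, choose $\beta_N<\beta<\beta_{N-1}$. Lemma II.1 excludes all $n<N$. At $n=N$, each of the finitely many nontrivial tail probabilities has a strictly negative derivative in $s$ at $0$. So (1) holds for small $s_0$. Finally, $\beta=2$ gives $N=1$, and $\beta=0$ gives $N=\infty$. ∎

*Example V.1.* Take $\zeta=0$, $\beta=1$ and $s_0=2/5$. Then $\mathscr G_0$ is the segment from $(5,15,15,5)/40$ to $(7,11,19,3)/40$. The second endpoint gives $Y_1\ge2$ probability $0.55>0.5$, so single-sample robustness fails. For two samples, the six tail differences are

$$\tfrac{s}{64}\,(2+s,\ 4-3s,\ 2+5s,\ 2-5s,\ 4+3s,\ 2-s)\ \ge0 .$$

The asymptotic design is thus exactly minimax at all thresholds for every $n\ge2$.

### B. The exponent two is optimal

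The indices in Theorem V.1 are of order $1/\beta$. A small perturbation that breaks the ties of the test statistic raises this to $1/\beta^2$.

**Theorem V.2.** There is an absolute constant $c>0$ such that, for every sufficiently small $\beta>0$, some pair of the form (6) has $p,\gamma\ge c$ and

$$\beta/10\le\eta(\mathbb R)\le\beta/7,\qquad N\ge c\,\beta^{-2}.$$

*Proof.* For $\zeta=0$, (7) gives $\kappa_u(w)\ge\frac\beta4\tanh\frac12>\beta/9$ and $\kappa_0(w)=\beta/8$. The function $\kappa_u(w)$ is jointly continuous in $(u,\zeta)$. It tends to $1$ as $|u|\to\infty$, uniformly in $\zeta\le1/4$. Hence the stated bounds on $\eta(\mathbb R)$ hold for all sufficiently small $\zeta$. The bounds on $p$ and $\gamma$ are immediate.

Let $n$ be a large multiple of $8$, and require also $0<\zeta<1/n$. Put $L=\sum_kY_k-3n/2$ and $U=\sum_k(-1)^{Y_k}$. Then

$$A=\{L+\zeta U>0\}=\{L>0\}\cup\{L=0,\ U>0\}$$

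has the form $\{S_n>t\}$. Write $w(y)=-(-1)^y+\beta v(y)$ with $v=(0,-\frac13,\frac13,0)$. With expectations under $\hat G_0^n$,

$$nf_n(t)=-\mathbb E[U;L>0]-\mathbb E[U;L=0,U>0]+\beta\,\mathbb E\Big[\sum_kv(Y_k);A\Big].$$

Let $\pi$ be the mass function of the binomial distribution with parameters $3n-3$ and $1/2$. The first term equals

$$\tfrac n8\big[\pi(\tfrac{3n}2)-2\pi(\tfrac{3n}2-1)+\pi(\tfrac{3n}2-2)\big].$$

It is nonpositive because the last two arguments are the two modes of $\pi$. The third term is at most $\beta\sqrt n$ by the Cauchy–Schwarz inequality.

For the second term, consider the letter counts

$$\tfrac n8(1,3,3,1)+i\,(1,-3,3,-1)+j\,(1,-1,-1,1)$$

with integers $i,j\in[\sqrt n,2\sqrt n]$. Each has $L=0$ and $U=8i$. By Stirling's formula, each has probability at least an absolute constant times $n^{-3/2}$. There are at least $(\sqrt n-1)^2$ of them, so $\mathbb E[U;L=0,U>0]\ge c_0$ for an absolute $c_0>0$.

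Consequently $nf_n(t)\le\beta\sqrt n-c_0$. Let $n$ be the largest multiple of $8$ strictly below $(c_0/\beta)^2$. Then $f_n(t)<0$, and Lemma II.1 and Theorem III.1 give $N>n$. ∎

### C. The hypotheses cannot be dropped

*Remark V.1.* No open interval of orders can be omitted. Take four values with unit spacing, and let $\phi$ be a small positive multiple of $(z_0^2-\epsilon,-2z_0,1)$, where $z_0,\epsilon>0$. Then $\Phi(u)$ has the sign of $(e^u-z_0)^2-\epsilon$. For small $\epsilon$, the pair minimizes $\mathcal D_u$ for all $u$ outside a small neighborhood of $\log z_0$. Yet $N=\infty$ by Proposition III.2.

*Remark V.2.* The condition at the extreme values in Corollary IV.4 is needed. Let $\mathcal X$ be a translate of $\{0,3,4,5,6\}$, and let $\phi$ be a small positive multiple of $(0,1,-1,1)$. Then $\Phi(u)$ has the sign of $1-e^u+e^{2u}>0$. However, $f_n(na+4)=P(a)^{n-1}\phi(a+4)<0$ for every $n$.

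## VI. Conclusions

For convex classes, single-sample minimax robustness is the first level of a strict hierarchy, and the asymptotic design yields an exactly minimax test at every finite level. Under (F), a positive margin over all real orders bounds the level by a constant times its inverse square, and this order is attained. A positive margin on $[0,1]$ characterizes two exact properties: eventual robustness around the Bayesian and Neyman–Pearson thresholds, and all-sample robustness with one auxiliary observation. Two questions are not settled here:

- What is the exact criterion for $N<\infty$ when $\eta(\mathbb R)=0$, outside the case of Corollary IV.4?
- Which conditions replace (F) for LRFs with infinitely many values?

## Appendix A: Tilting Estimates

Throughout the appendices, $c,C>0$ depend only on $p$ and $\gamma$. Let $R$ be a law on $\mathcal X$ with $R(b)\ge p/2$, and let $u\ge0$. Here $\mathbb E_u$ and $\mathbb P_u$ refer to i.i.d. variables with law $e^{ux}R/M_R(u)$. Let $\sigma^2$ be their variance, and put

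$$q=\mathbb P_u[X_1\ne b],\qquad t=n\mathbb E_uX_1,\qquad T_k=S_k-k\mathbb E_uX_1 .$$

Let $A$ be $\{S_n>t\}$ or $\{S_n\ge t\}$. Since $1-q\ge p/2$ and $\gamma^2q(1-q)\le\sigma^2\le4B^2q$,

$$cq\le\sigma^2\le Cq,\qquad q\le Ce^{-\gamma u}.\tag{8}$$

Call $u$ *regular* if $\sigma\sqrt n\ge40B$. For regular $u$, (8) gives $e^{\gamma u}\le Cn$. For irregular $u$, it gives $q\le C/n$, so $nb-t\le C$. In that case, on $A$, at most $C$ of the $X_k$ differ from $b$. If also $R(a)\ge p/2$, then $\sigma\ge c$ for $u\in[0,2]$, and these orders are regular for $n\ge C$.

Let $h(s)=e^{-us}$ for $s>0$ and $h(s)=0$ for $s<0$, with $h(0)\in\{0,1\}$ according to $A$. For regular $u$,

$$R^n[A]=e^{-ut}M_R(u)^nZ,\qquad Z:=\mathbb E_uh(T_n)\ge\frac{c\,e^{-40Bu}}{1+\bar u\sigma\sqrt n}.\tag{9}$$

The identity is a change of measure. For the inequality, recall the Berry–Esseen theorem [15]. For centered i.i.d. summands $\xi_i$ of variance $\sigma^2$, the distribution function of a sum of $k$ terms differs from the matching normal one by at most $\mathbb E|\xi_1|^3/(\sigma^3\sqrt k)$. Here this is at most $2B/(\sigma\sqrt k)$.

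With $L=\min\{40B/\bar u,\sigma\sqrt n\}\ge40B$, it follows that

$$\mathbb P_u[0<T_n\le L]\ge\frac{L/5-4B}{\sigma\sqrt n}\ge\frac{L}{10\,\sigma\sqrt n}.$$

Since $uL\le40B(1+u)$, (9) follows.

## Appendix B: Proof of Lemma IV.1

**Claim.** Let $R(a),R(b)\ge p/2$, $\mathbb E_Rw=0$, $\|w\|\le1$ and $0<\eta\le1$. Let $u\in\mathbb R$, and define $t$, $A$ and $\kappa=\kappa_u(w)$ with respect to $R$. If $\kappa\ge\eta$ and $n\ge C\eta^{-2}$, then $\mathbb E_R[w(X_1);A]\ge0$.

*Proof of the claim.* The substitution $(X,w,u,A)\mapsto(-X,-w,-u,A^c)$ preserves both $\kappa$ and the expectation. So assume $u\ge0$, and put $m=m(u)=\mathbb E_uw=\bar u\kappa$.

If $u$ is irregular, then $u>1$ and $w(b)\ge m-2q\ge\eta-C/n$. On $A$ this gives $\sum_kw(X_k)\ge n\eta-C\ge0$. The claim follows by exchangeability.

Now let $u$ be regular. It suffices to show that $J=\mathbb E_u[w(X_1)h(T_n)]\ge0$. Put

$$k=\lfloor n/2\rfloor,\qquad W=\sum_{i\le k}\big(w(X_i)-m\big),\qquad \tilde h(s)=\mathbb E_uh(s+T_{n-k}).$$

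Averaging over the first $k$ coordinates and conditioning on them gives

$$J=mZ+k^{-1}\mathbb E_u[W\tilde h(T_k)].\tag{10}$$

Let $\psi$ be the centered normal density of variance $(n-k)\sigma^2$, and let $H=h*\psi$. The total variation of $h$ is at most $2$, so the Berry–Esseen theorem gives

$$\|\tilde h-H\|\le C/(\sigma\sqrt n).\tag{11}$$

*Case 1: small orders.* Let $u\le1$, so that $c\le\sigma\le B$. As a measure, $dh$ is a unit mass at $0$ minus $uh(s)\,ds$. Hence $H'=\psi-uH$. Since $\int h=1/u$ for $u>0$, also

$$\|H'\|\le C/\sqrt n,\qquad \|H''\|\le C/n,\qquad u\|H'\|\le\|\psi'\|\le C/n .$$

Because $\mathbb E_u|W|\le\sqrt k$, replacing $\tilde h$ by $H$ in (10) costs $O(1/n)$. Use exchangeability again and expand $H(T_k)$ around $T_{k-1}$. Since $\operatorname{Cov}_u(w,X)=m'(u)$,

$$J=mZ+m'(u)\,\mathbb E_uH'(T_{k-1})+O(1/n).$$

Now $m(0)=0$ and $|m''|\le C$, so $m'(u)=\kappa+O(u)$. Therefore

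$$J=\kappa\Big\{\mathbb E_u\psi(T_{k-1})+u\big(Z-\mathbb E_uH(T_{k-1})\big)\Big\}+O(1/n).$$

Jensen's inequality for the exponential function gives $\mathbb E_u\psi(T_{k-1})\ge c/\sqrt n$. By (11) and the bound on $H'$, $|Z-\mathbb E_uH(T_{k-1})|\le C/\sqrt n$. Hence there is $u_0\in(0,1]$, depending only on $p$ and $\gamma$, such that for $u\le u_0$,

$$J\ge c\eta/\sqrt n-C/n\ge0 .$$

*Case 2: $u>u_0$.* Here $\|H\|\le\|\psi\|/u\le C/(\sigma\sqrt n)$. By (9) and (11), the probability density $\varrho=\tilde h(T_k)/Z$ is at most $Ce^{40Bu}$. Also $\operatorname{Var}_uw\le4q\le C\sigma^2$.

Take $\lambda=1/(\sigma\sqrt n)\le1/2$. Jensen's inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

$$-\lambda\,\mathbb E_u[\varrho W]\le\log\mathbb E_u[\varrho e^{-\lambda W}]\le C+40Bu+k\lambda^2\operatorname{Var}_uw\le C(1+u).$$

By (8), $(1+u)\sigma\le C$. Hence (10) yields $J/Z\ge u_0\eta-C/\sqrt n\ge0$. ∎

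To prove the lemma, assume $w\ne0$. For $s\in[0,1]$ put $R_s=(1-sw)P$ and $w_s=w/(1-sw)$. Then $R_s\ge P/2$, $\mathbb E_{R_s}w_s=0$, $\|w_s\|\le2\|w\|$, and

$$\frac d{ds}R_s^n[S_n>nx]=-n\,\mathbb E_{R_s}[w_s(X_1);S_n>nx].$$

Let $u$ be the order at which the tilt of $R_s$ has mean $x$. With $\mathbb E_u$ again referring to the tilt of $P$,

$$|x-\Lambda'(u)|=\frac{s\,|\operatorname{Cov}_u(w,X)|}{1-s\mathbb E_uw}\le2B\|w\|.$$

The value of $\kappa_u(w_s)$ with respect to $R_s$ is $\kappa_u(w)/(1-s\mathbb E_uw)\ge\eta\|w_s\|/3$. The claim, applied to $w_s/\|w_s\|$, shows that the derivative is nonpositive for every $s$. Integration over $[0,1]$ completes the proof. ∎

## Appendix C: Proof of Lemma IV.2

Letting $u\to0$ and $u\to\infty$ in the hypothesis gives $\mathbb E_{R'}X\le\mathbb E_RX-\delta$ and $R'(b)\le e^{-\delta}R(b)$. This settles $t\ge nb$.

If $t<n\mathbb E_RX$, Chebyshev's inequality gives $R'^n[A]\le4B^2/(n\delta^2)$. On the other hand, $R^n[A]\ge R^n[S_n\ge n\mathbb E_RX]\ge c$. The last bound follows from (9) if $0$ is regular, and from $R(b)^n\ge(1-C/n)^n$ otherwise. This settles the case.

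In the remaining case, $t=n\mathbb E_uX_1$ for a tilt of $R$ of some order $u\ge0$. If $u$ is irregular, then for an integer constant $C_1$,

$$R'^n[A]\le n^{C_1}R'(b)^{n-C_1}\le(n/p)^{C_1}e^{-\delta(n-C_1)}R(b)^n\le R(b)^n\le R^n[A].$$

The third inequality holds because $\delta n\ge\sqrt{Cn}$ with $C$ large.

If $u$ is regular, apply Chernoff's bound at $v=\max\{u,n^{-1/2}\}$. The function $y\mapsto n\log M_R(y)-yt$ has derivative zero at $u$ and second derivative at most $nB^2$. Together with (9), this gives

$$\frac{R'^n[A]}{R^n[A]}\le C\,e^{40Bu}\,(1+\bar u\sqrt n)\,e^{-n\delta\bar v}.$$

For $u\le1$, the right side is at most $Cye^{-\delta\sqrt n\,y}$ with $y=v\sqrt n\ge1$. For $u>1$, it is at most $Cn^Ce^{-\delta n}$, because $e^{\gamma u}\le Cn$. Both bounds are at most $1$ once $\delta\sqrt n$ exceeds a sufficiently large constant. ∎
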